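\documentclass[12pt,reqno]{amsart}
\usepackage{amssymb,amsthm,amsmath}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\mc}[1]{{\mathcal #1}}
\newcommand{\bb}[1]{{\mathbb #1}}
\newcommand{\one}{\mathbf 1}
\newcommand{\TV}{\mathrm{TV}}

\title[Complete convergence for a generalized contact model]{Complete convergence for a generalized contact model with long range}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study the generalized contact process on $\bb Z^d$ with firing threshold $k$, reset rate $a$, and a smooth symmetric Kac interaction of strength $\lambda$ and range $n$. For $k\geq2$ this process is not monotone and has infinitely many absorbing configurations. Suppose that $k=2$ and $\lambda>2a$, or that $k$ is arbitrary and $\lambda>(2k-1)a$. For every sufficiently large fixed $n$, we prove that there is exactly one active stationary measure. From every configuration with an active site the process survives with positive probability and, given survival, it converges to this measure in total variation on linearly growing boxes. No active stationary measure exists for $\lambda\leq ka$, so the condition on $\lambda$ is sharp for $k=2$. As $n\to\infty$, the stationary fluctuations are Gaussian with an explicit covariance. On the torus, we obtain a metastable state for every $k$ and every $\lambda>ka$.
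\end{abstract}

\maketitle

\section{Introduction}

A hydrodynamic limit describes a particle system on bounded intervals of macroscopic time. One would also like it to describe what happens when time goes to infinity at a fixed value of the scaling parameter. The stable steady states of the macroscopic equation should then account for the stationary measures of the particle system and for their domains of attraction. In this article we prove such a statement for the \emph{generalized contact process}, a model of integrate-and-fire neurons proposed in \cite{CL}. Each site of $\bb Z^d$ carries a potential in $\{0,\dots,k\}$, and sites at level $k$ are called \emph{active}. An active site falls to $0$ at rate $a$. Meanwhile it sends signals, at total rate $\lambda$, to sites within distance $n$. A signal raises by one the potential of a receiver that is not active.

The hydrodynamic equation was derived in \cite{CDLP} and studied in \cite{CL}. For $\lambda>ka$ it has a linearly stable active steady state $\vec u_*$. For $k\geq2$ some of its solutions die out even then, because the equation also has stable states without activity. Amorim, Jara and Xiang \cite{AJX}, using the entropy method of \cite{JM}, obtained the optimal speed of convergence and the Gaussian fluctuations on the torus. Their bounds grow doubly exponentially in time. They point to the long-time behavior of the particle system, and to the existence of metastable states associated with active steady states, as open problems.

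Our main result is a \emph{complete convergence theorem} in infinite volume. It holds for all large $n$ when $k=2$ and $\lambda>2a$, and for any $k$ when $\lambda>(2k-1)a$. There is a unique active stationary measure $\nu_n$, and from any initial configuration the process either freezes or converges to $\nu_n$. In particular, we classify all stationary measures, whether translation invariant or not. We also show that $\nu_n$ has stretched exponential decay of correlations, and we compute its Gaussian fluctuations around $\vec u_*$. On the torus, for every $k$ and every $\lambda>ka$, we show that the process started near $\vec u_*$ reaches a metastable law in a time of order $(\log n)^2$ and keeps it for an exponentially long time.

For $k=1$ the model is the contact process. Its critical value at large range was studied in \cite{BDS}, and complete convergence was proved in \cite{BG} with the help of monotonicity and self-duality. These tools are not available for $k\geq2$. Block constructions \cite{Dur} can prove survival without them, but do not by themselves give uniqueness. Complete convergence is known for some other models, including voter model perturbations with an annihilating dual \cite{CP}, a one-dimensional contact process with immunity \cite{MSTV}, and two non-monotone branching systems in discrete time \cite{BD,BCCGO}. The last two works are the closest to ours. There, the mean-field map is a contraction near its fixed point, and the region in which two coupled copies agree expands. For related results, see \cite{CC} on the confinement of mean-field systems near stable equilibria, and \cite{GJMM} on the stationary fluctuations of a reaction-diffusion model.

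In our model the linearized equation contracts the \emph{signed} difference between two copies. This relies on cancellations, and it does not directly make the copies agree. We use it to reduce the number of discrepancies to $o(n^{d/2})$. Below this level, one copy can be forced to use the interaction field of the other at a vanishing cost in relative entropy, and then the two copies coalesce. A renormalization turns this estimate, which holds as $n\to\infty$, into loss of memory at fixed $n$. The ingredients have precedents: couplings in two stages for mean-field chains \cite{LLP}, couplings by change of measure \cite{HMS}, and finite-size criteria that square an error at each scale \cite{Hol}.

For $k\geq3$ our results on $\bb Z^d$ do not cover every $\lambda>ka$. The restriction is needed only for Proposition \ref{pspread}, a deterministic statement which says that a large region close to $\vec u_*$ invades any environment. This is a lattice form of a conjecture made in \cite{CL}. Our kernels are symmetric convolution kernels, as in \cite{CL}, and so are less general than those of \cite{AJX}.

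The article is organized as follows. Section \ref{s2} defines the model and states the results. Section \ref{s3} shows that activity propagates. Section \ref{s4} contains the coupling and the proofs of complete convergence and of metastability. Section \ref{s5} treats the fluctuations. The deterministic estimates are proved in Appendix \ref{a1}, and Appendix \ref{a2} lists the percolation results that we use.

\section{Preliminaries and Notation}\label{s2}

\subsection{The Generalized Contact Process}

Fix $d,k\in\bb N$ and $a,\lambda>0$. Let $J:\bb R^d\to[0,\infty)$ be smooth, even and supported in $[-1,1]^d$, with $J(0)>0$ and $\int J=1$. For $n\in\bb N$ put
\[
N:=n^d,\qquad J^n_x:=\frac{J(x/n)}{\sum_{y\in\bb Z^d}J(y/n)},\qquad (J^n*F)_x:=\sum_{y\in\bb Z^d}J^n_{x-y}F_y .
\]
We write $|x|$ for the supremum norm of a site. Let $Q_k:=\{0,\dots,k\}$, with addition modulo $k+1$. Let $(e_i;i\in Q_k)$ be the canonical basis of $\bb R^{Q_k}$, which we equip with the $\ell^1$ norm $|\cdot|$. For $\sigma\in Q_k^{\bb Z^d}$, define $\sigma^i_x:=\one(\sigma_x=i)$, $\vec\sigma_x:=e_{\sigma_x}$ and
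\[
h_x(\sigma):=\lambda(J^n*\sigma^k)_x,\qquad \kappa_x(\sigma):=a\sigma_x^k+h_x(\sigma)(1-\sigma_x^k).
\]
The generalized contact process $(\sigma(t);t\geq0)$ is the Feller process in which $\sigma_x$ jumps to $\sigma_x+1$ at rate $\kappa_x(\sigma)$. We denote its law by $\bb P_\sigma$ and its semigroup by $P_t$.

The process has a graphical construction. Reset marks appear at each site at rate $a$, and arrows from $y$ to $x$ appear at rate $\lambda J^n_{x-y}$. A mark sends an active site to $0$. An arrow raises $\sigma_x$ if $y$ is active and $x$ is not. Information travels only along \emph{chains}, that is, sequences of arrows at increasing times, each starting where the previous one ends. Each arrow has length at most $n$. By a first moment bound, for $j\geq e^2\lambda t$,
\begin{equation}\label{speed}
\bb P\big(\text{a chain of $j$ arrows starts at $x$ during }[0,t]\big)\leq\frac{(\lambda t)^j}{j!}\leq e^{-j},
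\end{equation}
and the same holds for chains that end at $x$.

A configuration is \emph{live} if it has an active site, and \emph{dead} otherwise. Every dead configuration is absorbing. Let $\zeta$ be the first time at which $\sigma(t)$ is dead. The case $\lambda\leq ka$ is elementary.

\begin{proposition}\label{psub}
Let $\lambda\leq ka$. For every $n$ and every initial configuration, each site almost surely jumps finitely many times. Every stationary measure is carried by dead configurations.
\end{proposition}

\begin{proof}
Seen as an integer in $[0,k]$, the variable $\sigma_x$ has drift at most $\lambda\sum_{y\neq x}J^n_{x-y}\sigma_y^k-ka\sigma_x^k$. Hence $U(t):=\sup_x\bb E_\sigma\int_0^t\sigma^k_x(s)ds$ satisfies $kaU(t)\leq k+\lambda(1-J_0^n)U(t)$. It follows that $U(t)\leq1/(aJ_0^n)$ for all $t$, which gives both claims.
\end{proof}

\subsection{The hydrodynamic equation}

Let $\mc P_k\subset\bb R^{Q_k}$ be the simplex of probability vectors. Define matrices $A$ and $M$ by
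\[
Ae_k=a(e_0-e_k),\quad Me_k=0,\qquad Ae_i=0,\quad Me_i=e_{i+1}-e_i\quad\text{for }i<k.
\]
The hydrodynamic equation is $\partial_t\vec u=A\vec u+\lambda(J*u^k)M\vec u$. As in \cite{AJX}, we work with its discretization
\begin{equation}\label{ode}
\tfrac{d}{dt}\vec u_x=\Lambda(\vec u)_x:=A\vec u_x+\lambda(J^n*u^k)_xM\vec u_x,\qquad x\in\bb Z^d.
\end{equation}
This is a locally Lipschitz equation in $\ell^\infty$ which preserves $\mc P_k^{\bb Z^d}$, so it has unique global solutions in that set.

From now on $\lambda>ka$. The active steady state and its field are
\[
\vec u_*:=\big(\tfrac a\lambda,\dots,\tfrac a\lambda,\rho\big),\qquad h_*:=\lambda\rho,\qquad\text{where }\rho:=1-\tfrac{ka}{\lambda}.
\]
For $b\geq0$ let $G_b:=h_*M+bA$. This matrix evolves the law of the Markov chain on $Q_k$ that moves one step forward at rate $h_*$ from $i<k$, and at rate $ab$ from $k$. Note that $G_1\vec u_*=0$. Define
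\[
\Theta:=a\int_0^\infty\big|\big(e^{tG_1}(e_k-e_0)\big)^k\big|\,dt ,
\]
which is the total variation of the return probability $t\mapsto(e^{tG_1}e_k)^k$. Our assumption is
\begin{equation}\tag{H}\label{H}
\lambda>ka,\quad\text{and either }k=2\text{ or }\Theta<1.
\end{equation}
By Lemma \ref{ltheta}, \eqref{H} holds for every $k$ if $\lambda>(2k-1)a$. It also holds for some smaller values of $\lambda$. For instance, if $k=3$ and $\lambda=4a$, the return probability is $\frac14(1+2e^{-at}\cos at+e^{-2at})$, so that $\Theta\leq\frac14+\frac{\sqrt2}2<1$.

\begin{theorem}\label{t1}
Assume \eqref{H}. There exist $n_0$ and $v>0$, depending on $d,k,a,\lambda,J$, such that the following holds for every $n\geq n_0$.
\begin{itemize}
\item[a)] There is exactly one stationary probability measure $\nu_n$ carried by live configurations, and it is translation invariant. Every stationary probability measure is a convex combination of $\nu_n$ and a measure carried by dead configurations.
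\item[b)] For every live $\sigma$ we have $\bb P_\sigma(\zeta=\infty)>0$. The total variation distance between the restrictions of $\bb P_\sigma(\sigma(t)\in\cdot\,|\,\zeta=\infty)$ and $\nu_n$ to $[-vnt,vnt]^d$ tends to $0$ as $t\to\infty$. In particular, weakly,
\[
\lim_{t\to\infty}\bb P_\sigma(\sigma(t)\in\cdot\,)=\bb P_\sigma\big(\zeta<\infty,\ \sigma(\zeta)\in\cdot\,\big)+\bb P_\sigma(\zeta=\infty)\,\nu_n .
\]
\item[c)] For local functions $f,g$ there are $C,c>0$, which may depend on $n,f,g$, such that
\[
\|P_tf-\nu_n(f)\|_{L^1(\nu_n)}\leq Ce^{-ct^{1/8}},\qquad|\mathrm{Cov}_{\nu_n}(f,g_x)|\leq Ce^{-c|x|^{1/8}},
\]
where $g_x$ is the translate of $g$ by $x$.
\end{itemize}
\end{theorem}

Together with Proposition \ref{psub}, this determines the stationary measures for $k=2$, for each $\lambda$ and all large $n$. The next result describes $\nu_n$ on the macroscopic scale. We write $\hat f(\omega):=\int f(x)e^{-i\omega\cdot x}dx$.

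\begin{theorem}\label{t2}
Assume \eqref{H} and let $f\in\mc C_c^\infty(\bb R^d;\bb R^{Q_k})$. Under $\nu_n$, as $n\to\infty$,
\[
X^n(f):=\frac1{n^{d/2}}\sum_{x\in\bb Z^d}\big\langle f(\tfrac xn),\vec\sigma_x-\vec u_*\big\rangle
\]
converges in law to a centered Gaussian of variance $(2\pi)^{-d}\int\hat f(\omega)^*S(\omega)\hat f(\omega)d\omega$. Here $S(\omega)$ is the symmetric matrix with vanishing row sums such that
\[
S^{ij}(\omega)=\frac a\lambda\Big(\one(i=j)-\frac{a(1-\hat J(\omega))}{\lambda-ka\hat J(\omega)}\Big)\qquad\text{for }i,j<k.
\]
In particular, $S^{kk}(\omega)=\rho(1-\rho)/(1-(1-\rho)\hat J(\omega))$.
\end{theorem}

Finally, consider the process on $\bb T_n^d:=\bb Z^d/n\bb Z^d$, where $h_x$ is computed from the periodic extension of the configuration. Extinction is now certain. For $\lambda\leq ka$, the proof of Proposition \ref{psub} gives $\bb E\zeta=\mc O(n^{2d})$. For $\lambda>ka$ we have the following result, which does not need \eqref{H}.

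\begin{theorem}\label{t3}
Let $k$ be arbitrary and $\lambda>ka$. There exist $c>0$ and probability measures $\mu_n$ on $Q_k^{\bb T_n^d}$ with the following property. If the initial law is a product measure whose marginals are all within distance $c$ of $\vec u_*$, then
\[
\lim_{n\to\infty}\ \sup_{7(\log n)^2\leq t\leq e^{cn^d}}\big\|\bb P(\sigma(t)\in\cdot\,)-\mu_n\big\|_{\TV}=0.
\]
Under $\mu_n$, the fraction of sites in state $i$ converges in probability to $u_*^i$.
\end{theorem}

\section{Propagation of activity}\label{s3}

Unless stated otherwise, the positive constants $c,C$ depend only on $d,k,a,\lambda,J$, and $n$ is large. We set
\[
R:=\lceil(\log n)^2\rceil .
\]
A quantity is \emph{negligible} if it is $\mc O(n^{-m})$ for every $m$, uniformly in the sites, times and initial configurations under consideration. For example, $e^{-cR}$ is negligible.

\subsection{Linearization and local norms}

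Let $E\subset\bb R^{Q_k}$ be the space of vectors with zero sum. Since $\lambda M\vec u_*=-Ae_k$, we have $\Lambda(\vec u_*+F)=\mc LF+\mc B(F,F)$, where
\[
\mc LF:=h_*MF+A(F-J^n*F),\qquad\mc B(F,H):=\lambda(J^n*F^k)MH .
\]
On bounded fields $F:\bb Z^d\to E$ we can write $e^{t\mc L}F=K_t*F$, where each $K_t(x)$ is a linear map of $E$. The following lemma is proved in Appendix \ref{a1}.

\begin{lemma}\label{llin}
There exist $\theta\in(0,1]$, $c_1>0$ and $C_1\geq1$, independent of $n$, such that $\sum_xe^{\theta|x|/n}|K_t(x)|\leq C_1e^{-c_1t}$ for every $t\geq0$.
\end{lemma}

Call a smooth function $g$ \emph{admissible} if it is supported in $[-2,2]^d$ and its derivatives of order $0,\dots,d$ are bounded by $1$. For a bounded field $F$, define
\[
\|F\|_x:=\sup_{g\text{ admissible}}\Big|\frac1N\sum_yg\big(\tfrac{y-x}n\big)F_y\Big|,\qquad[F]_x:=\sup_{y\in\bb Z^d}e^{-\theta|y-x|/n}\|F\|_y .
\]
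The definitions give
\[
\|F\|_x\leq\frac1N\sum_{|y-x|\leq2n}|F_y|,\qquad|(J^n*F)_x|\leq C\|F\|_x,\qquad[F]_y\leq e^{\theta|y-x|/n}[F]_x .
\]
The last bound and the triangle inequality give, for $E$-valued $F$,
\begin{equation}\label{decay}
[\mc LF]_x\leq C[F]_x,\qquad[K_t*F]_x\leq C_1e^{-c_1t}[F]_x .
\end{equation}

\begin{lemma}\label{lnorm}
There is a constant $C_2$ such that, if $|F|,|H|\leq2$ and $r\in[2,\infty]$,
\begin{equation}\label{bil}
[\mc B(F,H)]_x+[\mc B(H,F)]_x\leq C_2[F]_x\sup_{|y-x|\leq rn}\|H\|_y+Ce^{-\theta r}.
\end{equation}
Moreover, there is a probability measure $\pi_x$ on lattice boxes with sides at most $4n+1$ such that, for all bounded $F$,
\begin{equation}\label{box}
[F]_x\leq C\int\Big|\frac1N\sum_{y\in\Gamma}F_y\Big|\,\pi_x(d\Gamma).
\end{equation}
\end{lemma}

\begin{proof}
We have $(J^n*F^k)_y=\Psi(y/n)$, where $\Psi(p):=\sum_{y'}J(p-\frac{y'}n)F^k_{y'}/\sum_{y'}J(\frac{y'}n)$. The derivatives of $\Psi$ at $p$, up to order $d$, are bounded by $C\|F\|_y$, with $y$ a site closest to $np$. The product rule then gives
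\[
\|\mc B(F,H)\|_y\leq C\|H\|_y\max_{|y'-y|\leq2n}\|F\|_{y'} .
\]
Treating separately the sites with $|y-x|\leq(r-2)n$ and the other sites, we get \eqref{bil}.

An admissible $g$ satisfies $g(p)=\int\one(p'\leq p)\,\partial_1\cdots\partial_dg(p')dp'$, where the order is coordinatewise. This proves \eqref{box} with $\|F\|_x$ in place of $[F]_x$. A partition of unity gives $[F]_x\leq C\sum_{z\in\bb Z^d}e^{-\theta|z|}\|F\|_{x+nz}$, and \eqref{box} follows.
\end{proof}

From \eqref{bil} with $r=\infty$ we obtain, for $\mc P_k$-valued fields,
\begin{equation}\label{lip}
[\Lambda(\vec u)-\Lambda(\vec v)]_x\leq C[\vec u-\vec v]_x .
\end{equation}
The next proposition is also proved in Appendix \ref{a1}. Its hypothesis puts no restriction on $\vec u(0)$ outside a box of size $\mc O(n)$.

\begin{proposition}\label{pspread}
Assume \eqref{H}. There exists $\delta_0>0$, independent of $n$, such that every $\mc P_k$-valued solution of \eqref{ode} with $[\vec u(0)-\vec u_*]_x\leq\delta_0$ satisfies $[\vec u(t)-\vec u_*]_x\leq Ce^{-ct}$ for every $t\geq0$.
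\end{proposition}

\subsection{The martingale decomposition}

Define
\[
W(t):=\vec\sigma(t)-\vec u_*,\qquad\mc M(t):=\vec\sigma(t)-\vec\sigma(0)-\int_0^t\Lambda(\vec\sigma(s))ds .
\]
By Dynkin's formula the $\mc M_x$ are $E$-valued martingales, and no two of them jump at the same time. Duhamel's formula reads
\begin{equation}\label{duh}
W(t)=K_{t-t_0}*W(t_0)+\int_{t_0}^tK_{t-s}*\mc B(W(s),W(s))\,ds+\int_{t_0}^tK_{t-s}*d\mc M(s).
\end{equation}
Integrating by parts and using \eqref{decay}, we see that
\begin{equation}\label{parts}
\Big[\int_{t_0}^tK_{t-s}*d\mc M(s)\Big]_x\leq C\sup_{t_0\leq s\leq t}[\mc M(s)-\mc M(t_0)]_x .
\end{equation}

\begin{lemma}\label{lmart}
For all $\sigma,x,t$ and all $\epsilon\in(0,1]$,
\[
\bb P_\sigma\Big(\sup_{s\leq t}[\mc M(s)]_x>\epsilon\Big)\leq Ce^{-cN\epsilon^2/(1+t)} .
\]
\end{lemma}

\begin{proof}
For a box $\Gamma$ as in \eqref{box}, $Z:=\sum_{y\in\Gamma}\mc M^i_y$ is a compensated sum of bounded jumps, whose total rate is at most $CN$. The exponential martingale and Doob's inequality give $\bb E\sup_{s\leq t}e^{\alpha|Z(s)|}\leq Ce^{C\alpha^2Nt}$ for $\alpha\in[0,1]$. By \eqref{box} and Jensen's inequality, the same bound holds with $cN[\mc M(s)]_x$ in place of $|Z(s)|$. Now apply Chebyshev's inequality, with $\alpha$ a small multiple of $\epsilon/(1+t)$.
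\end{proof}

\subsection{Seeds}

From here on we assume \eqref{H}, except in Section \ref{storus}. Fix $\delta>0$ with $\delta\leq\delta_0$ and $C_1C_2\delta\leq c_1/2$. We say that $x$ is a \emph{seed} of $\sigma$ if $[\vec\sigma-\vec u_*]_x\leq\delta$. We take $\delta$ so small that a configuration with a seed is live. Since $\|\vec\sigma-\vec u_*\|_y$ is bounded, being a seed depends only on the sites within distance $Cn$ of $x$.

\begin{proposition}\label{pcone}
There exists $c_0\in(0,1)$ such that, if $0$ is a seed of $\sigma(0)$, then outside an event of negligible probability,
\[
[W(t)]_x\leq N^{-1/3}\qquad\text{for all }t\in[R,R^4]\text{ and all }|x|\leq c_0nt .
\]
\end{proposition}

\begin{proof}
By Lemma \ref{lmart} we may assume that $[\mc M(t)]_x\leq N^{-2/5}$ for all $t\leq R^4$ and $|x|\leq nR^4$. Fix $T\geq1$ such that the bound of Proposition \ref{pspread} is at most $e^{-\theta}\delta/2$ for $t\geq T$.

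Suppose that a site $x$ in this range is a seed at time $s$, and let $\vec u$ solve \eqref{ode} with initial condition $\vec\sigma(s)$. By \eqref{lip} and Gronwall's inequality, $[\vec\sigma(s+t)-\vec u(t)]_x\leq2N^{-2/5}e^{Ct}$ while $s+t\leq R^4$. For $t\in[T,2T]$ this gives $[W(s+t)]_x\leq e^{-\theta}\delta$, so every site within distance $n$ of $x$ is a seed at time $s+t$. By iteration, all sites with $|x|\leq n\lfloor t/T\rfloor$ are seeds at time $t$, for every $t\in[T,R^4]$.

Let $c_0:=1/(8T)$, and let $t,x$ be as in the statement. All sites within distance $c_0nt$ of $x$ are seeds throughout $[t/2,t]$. We insert \eqref{decay}, \eqref{parts} and \eqref{bil}, with $r=c_0t$, into \eqref{duh}. For $s\in[t/2,t]$ this gives
\[
[W(s)]_x\leq Ce^{-c_1(s-t/2)}+CN^{-2/5}+\frac{c_1}2\int_{t/2}^se^{-c_1(s-s')}[W(s')]_x\,ds' .
\]
By Gronwall's inequality, $[W(t)]_x\leq Ce^{-c_1t/4}+CN^{-2/5}\leq N^{-1/3}$.
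\end{proof}

\subsection{Comparison with oriented percolation}

Let $\tau:=R/c_0$. Divide $\bb Z^d$ into the \emph{cells} $\Delta_z:=nRz+[-\frac{nR}2,\frac{nR}2)^d$, $z\in\bb Z^d$, and define
\[
\mc S(\sigma):=\{z\in\bb Z^d;\ nRz\text{ is a seed of }\sigma\},\qquad\mc S_m:=\mc S(\sigma(m\tau)).
\]
Whether $z\in\mc S(\sigma)$ depends only on the restriction of $\sigma$ to $\Delta_z$. Under the product measure with marginals $\vec u_*$, \eqref{box} gives $\bb E[\vec\sigma-\vec u_*]_0\leq CN^{-1/2}$. Hence seeds exist, and we can fix a periodic configuration $\bar\sigma$ with $\mc S(\bar\sigma)=\bb Z^d$.

\begin{lemma}\label{lperc}
There exists $c_2\in(0,1)$ with the following property. For every $\sigma$ and every finite $I_0\subset\mc S(\sigma)$ there is an event $\mc E$, on an extension of the probability space, such that $\bb P_\sigma(\mc E^c)\leq e^{-c|I_0|}$, $\zeta=\infty$ on $\mc E$, and
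\[
\bb P_\sigma(\mc E,\ \mc S_m\cap I=\emptyset)\leq C|I_0|e^{-cm}+e^{-c|I|}\qquad\text{whenever }\operatorname{diam}(I_0\cup I)\leq c_2m .
\]
\end{lemma}

\begin{proof}
Call $(z,m)$ good if $z\notin\mc S_m$, or if the following two conditions hold:
\begin{itemize}
\item every $z'$ with $|z'-z|\leq1$ belongs to $\mc S_{m+1}$;
\item no chain of $\lceil e^2\lambda\tau\rceil$ arrows during $[m\tau,(m+1)\tau]$ ends in one of these cells $\Delta_{z'}$.
\end{itemize}
Condition on the past up to time $m\tau$. By Proposition \ref{pcone} and \eqref{speed}, $(z,m)$ fails to be good with negligible probability. Its status is determined by the marks and arrows within distance $CnR$ of $\Delta_z$. So these events have a range of dependence in $z$ that does not depend on $n$.

Fix $p$ as in Proposition \ref{pop}. Applying Proposition \ref{plss} successively for $m=0,1,\dots$, we construct an independent percolation of parameter $p$ in which every open site is good. Let $I_1$ be the set of $z\in I_0$ such that $(z,0)$ is open. In the notation of Appendix \ref{a2}, induction gives $\xi^{I_1}_m\subset\mc S_m$. Let $\mc E$ be the event that $\xi^{I_1}$ survives. The bound on $\bb P_\sigma(\mc E^c)$ follows from part i) of Proposition \ref{pop}, averaged over $I_1$. On $\mc E$, the process $\xi^{\{z\}}$ survives for some $z\in I_1$, and parts ii) and iii) give the last estimate.
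\end{proof}

\begin{lemma}\label{lrestart}
For every $j\in\bb N$ there exists $\epsilon=\epsilon(j,n)>0$ such that $\bb P_\sigma(|\mc S_1|\geq j)\geq\epsilon$ for every live $\sigma$. Consequently, $\sup_m|\mc S_m|=\infty$ almost surely on $\{\zeta=\infty\}$.
\end{lemma}

\begin{proof}
Let $\Gamma$ be a cube made of at least $j$ cells and containing an active site. Let $\Gamma'$ be the union of $\Gamma$ and its translate by $(1,0,\dots,0)$. We prescribe the marks in $\Gamma'$ and the arrows into $\Gamma'$ during $[0,\tau]$. First, $k$ arrows along each edge of a nearest-neighbor spanning tree, rooted at the active site, activate all of $\Gamma'$. Then, in order of increasing first coordinate, each $x\in\Gamma$ is reset and receives $\bar\sigma_x$ arrows from $x+(1,0,\dots,0)$. Nothing else occurs. This event has probability bounded below in terms of $j$ and $n$, and it implies that $\sigma(\tau)=\bar\sigma$ in $\Gamma$. The last claim follows from the Markov property.
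\end{proof}

\begin{lemma}\label{lapriori}
Uniformly in $x\in\bb Z^d$ and $t\geq R^4$, the probability $\bb P_{\bar\sigma}([W(t)]_x>N^{-1/3})$ is negligible.
\end{lemma}

\begin{proof}
Choose $m$ with $t-m\tau\in[R^3,2R^3]$. Apply Lemma \ref{lperc} with $I_0=I$ a row of $R$ cells, one of which contains $x$. Outside an event of negligible probability, there is a seed within distance $nR^2$ of $x$ at time $m\tau$. Proposition \ref{pcone} concludes the proof.
\end{proof}

\section{Loss of memory}\label{s4}

Let $\TV_t(\sigma,\sigma')$ be the total variation distance between the laws of the whole configuration at time $t$ under $\bb P_\sigma$ and $\bb P_{\sigma'}$. It is nonincreasing in $t$. For $r,s\in\bb N$, let $\mc D(r,s)$ be the set of $\sigma$ such that $\mc S(\sigma)$ meets every lattice cube of side $r$ contained in $[-s,s]^d$. Here a cube of side $r$ has $r^d$ points. We will estimate
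\[
\beta(r):=\sup\big\{\TV_{r^2\tau}(\sigma,\sigma');\ \sigma,\sigma'\in\mc D(r,r^4),\ \sigma=\sigma'\text{ outside }\Delta_0\big\}.
\]

\subsection{The coupling}

\begin{proposition}\label{pcoup}
For every sufficiently large fixed $r$, $\beta(r)\to0$ as $n\to\infty$.
\end{proposition}

\begin{proof}
Let $\sigma,\sigma'$ be as in the definition of $\beta(r)$. Primes will refer to the second copy of the process. Define
\[
t_j:=r\tau+jR\quad(0\leq j\leq4),\qquad U_i:=\{x;\ |x|\leq ir^2nR\}\quad(i=1,2).
\]
Note that $t_4\leq2r\tau\leq r^2\tau$. In both configurations, each site of $U_2$ is within distance $rnR=c_0nt_0$ of a seed. By Proposition \ref{pcone}, outside an event of negligible probability,
\begin{equation}\label{good}
[W(t)]_x\leq N^{-1/3}\ \text{ and }\ [W'(t)]_x\leq N^{-1/3}\qquad\text{for all }x\in U_2,\ t\in[t_0,t_4].
\end{equation}

Up to time $t_3$ we use the following Markov coupling. At a site where the copies differ, they jump independently. At a site where they agree, they jump together at the smaller of the two rates, and one of them jumps alone at the remaining rate. Let $p_x(t):=\bb P(\sigma_x(t)\neq\sigma'_x(t))$. Then
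\[
\tfrac d{dt}p_x\leq\bb E|h_x-h'_x|\leq\lambda(J^n*p)_x ,
\]
and therefore $\sum_xe^{|x|/n}p_x(t)\leq(nR)^de^{R+e\lambda t}$. If $r$ is large, it follows that the probability of a discrepancy outside $U_1$ at time $t_3$ is negligible.

\smallskip\noindent\emph{Step 1: discrepancies are controlled by the fields.}
Let $\psi(i,j)$ be the mean meeting time of two independent copies of the chain with matrix $G_1$, started from $i$ and $j$. It vanishes for $i=j$, and it lies between $c$ and $C$ otherwise. Where the copies differ, the drift of $\psi(\sigma_x,\sigma'_x)$ is at most $-1+C|h_x-h_*|+C|h'_x-h_*|$. Where they agree, it is at most $C|h_x-h'_x|$. By \eqref{good}, for $x\in U_2$ and $t\in[t_0,t_3]$,
\[
\tfrac d{dt}\bb E\psi(\sigma_x,\sigma_x')\leq-c\,\bb E\psi(\sigma_x,\sigma_x')+C\,\bb E|h_x-h'_x|+N^{-1}.
\]
Integrating over an interval of length $R$, we get
\begin{equation}\label{disc}
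p_x(t)\leq C\sup_{t-R\leq s\leq t}\bb E|h_x(s)-h'_x(s)|+CN^{-1}\qquad\text{for }x\in U_2,\ t\in[t_1,t_3].
\end{equation}
By \eqref{good} again, the right-hand side is at most $CN^{-1/3}$.

\smallskip\noindent\emph{Step 2: the fields are much closer than this.}
Let $x\in U_1$ and $t\in[t_2,t_3]$. We have $h_x-h'_x=\lambda(J^n*D^k)_x$, where $D:=W-W'$. We subtract the formulas \eqref{duh} for the two copies, started at time $t_1$, and estimate the three contributions to $(J^n*D(t))_x$.

The initial term is negligible by \eqref{decay}. The quadratic term has mean absolute value at most $CN^{-2/3}$, by \eqref{decay}, \eqref{bil} and \eqref{good}. For the last term, note that $\mc M_y-\mc M'_y$ jumps only when $D_y$ does. The mean rate of these jumps is at most $C(p_y+\bb E|h_y-h'_y|)$. This is at most $CN^{-1/3}$ for $y\in U_2$, and at most $C$ for the other sites, which are at distance at least $nR$ from $x$. Since $J^n\leq C/N$, Lemma \ref{llin} gives
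\[
\sum_ye^{\theta|y|/n}|(J^n*K_s)(y)|^2\leq CN^{-1}e^{-2c_1s}.
\]
The martingales at different sites are orthogonal, so the last term has second moment at most $CN^{-4/3}$. Altogether, $\bb E|h_x(t)-h'_x(t)|\leq CN^{-2/3}$.

\smallskip\noindent\emph{Step 3: few discrepancies remain.}
By \eqref{disc} and Step 2, $p_x(t_3)\leq CN^{-2/3}$ on $U_1$. The mean number of discrepancies in $U_1$ is thus at most $C(r^2R)^dN^{1/3}$. With probability tending to one, the configurations $\eta:=\sigma(t_3)$ and $\eta':=\sigma'(t_3)$ differ only on a set $\Gamma\subset U_1$ with $|\Gamma|\leq N^{2/5}$.

\smallskip\noindent\emph{Step 4: change of measure.}
Fix such a pair and restart the clock. We define two Markov evolutions of the pair, with laws $\bb Q$ and $\bb Q'$. In both, the coordinates at a site jump together if they agree and independently if they do not, and active coordinates jump at rate $a$. Under $\bb Q$, non-active coordinates at $x$ jump at rate $h_x$ \emph{in both copies}. Under $\bb Q'$, they jump at rate $h'_x$ in both copies. Thus the first copy is a generalized contact process under $\bb Q$, and the second copy is one under $\bb Q'$.

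Neither evolution creates discrepancies, so $|h_x-h'_x|\leq\lambda(J^n*\one_\Gamma)_x$ at all times. Hence the two generators differ only at sites of $U_2$, and
\[
\max_x|h_x-h'_x|\leq CN^{-3/5},\qquad\sum_x|h_x-h'_x|^2\leq\frac{C|\Gamma|^2}N\leq CN^{-1/5}.
\]
Let $T$ be the first time at which $|h_x-h_*|>N^{-1/4}$ for some $x\in U_2$. Before $T$, both fields are bounded away from zero on $U_2$. By Girsanov's formula, the relative entropy of $\bb Q$ with respect to $\bb Q'$ up to time $T\wedge R$ is at most
\[
2\,\bb E_{\bb Q}\int_0^{T\wedge R}\sum_{x\in U_2}\Big(h_x\log\frac{h_x}{h'_x}-h_x+h'_x\Big)ds\leq CRN^{-1/5}.
\]
By the drift computation of Step 1, $e^{ct}\psi(\sigma_x(t),\sigma'_x(t))$ stopped at $T$ is a $\bb Q$-supermartingale for each $x\in\Gamma$. So $\bb Q(T>R,\ \sigma(R)\neq\sigma'(R))\leq C|\Gamma|e^{-cR}$. With Pinsker's inequality we obtain, uniformly over measurable sets $\mc A$,
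\[
\begin{split}
\bb Q(\sigma(R)\in\mc A)&\leq\bb Q(\sigma'(R)\in\mc A,\ T>R)+\bb Q(T\leq R)+o(1)\\
&\leq\bb Q'(\sigma'(R)\in\mc A)+\bb Q(T\leq R)+o(1).
\end{split}
\]
Since $T$ depends only on the first copy, this says that $\TV_R(\eta,\eta')\leq\bb P_\eta(T\leq R)+o(1)$. By \eqref{good} and the Markov property, the average of $\bb P_\eta(T\leq R)$ over $\eta=\sigma(t_3)$ is negligible. Therefore $\TV_{t_4}(\sigma,\sigma')\leq\bb E\,\TV_R(\eta,\eta')\to0$, uniformly in $\sigma,\sigma'$.
\end{proof}

\subsection{Renormalization}

We first pass from one cell to many cells.

\begin{lemma}\label{lsplice}
Let $r$ be a multiple of $4$, let $s\geq r$, and let $\eta,\eta'\in\mc D(r/4,s+r^4)$. Let $\eta''$ be equal to $\eta'$ on the cells $\Delta_z$ with $|z|\leq s$, and to $\eta$ elsewhere. Then $\TV_{r^2\tau}(\eta,\eta'')\leq(3s)^d\beta(r)$.
\end{lemma}

\begin{proof}
Replace the cells one at a time, in lexicographic order. By translation invariance and the triangle inequality, it is enough to show that each intermediate configuration belongs to $\mc D(r,s+r^4)$.

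For some $j$, such a configuration equals $\eta'$ on the cells with $|z|\leq s$ and $z_1<j$, and equals $\eta$ on the cells with $|z|>s$ or $z_1>j$. Since $(r-1)/3\geq r/4$, every interval of $r$ integers contains an interval of $r/4$ integers that avoids $j$ and lies either inside or outside $[-s,s]$. So every cube of side $r$ contains a cube of side $r/4$ on whose cells the configuration coincides with $\eta$ throughout, or with $\eta'$ throughout. This proves the claim.
\end{proof}

\begin{proposition}\label{pren}
There exist $r_0\in4\bb N$ and $n_0$ such that $\beta(r_j)\leq\exp(-r_j^{1/4})$ for all $n\geq n_0$ and $j\geq0$, where $r_j:=4^jr_0$.
\end{proposition}

\begin{proof}
We will show that, for all large $n$ and all multiples $r$ of $4$ above a constant independent of $n$,
\begin{equation}\label{rec}
\beta(4r)\leq\epsilon^2+Ce^{-cr},\qquad\text{where }\epsilon:=(6r^3)^d\beta(r).
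\end{equation}
For $r_0$ large, \eqref{rec} carries the stated bound from $r_j$ to $r_{j+1}$, because $4^{1/4}<2$. With $r_0$ fixed, Proposition \ref{pcoup} gives the bound for $j=0$ once $n$ is large.

Let $\sigma,\sigma'$ be as in the definition of $\beta(4r)$. Put $t:=r^2\tau$ and $\mc D:=\mc D(r/4,2r^4)$. We need three observations.

First, each copy belongs to $\mc D$ at times $t$ and $2t$, except with probability $Ce^{-cr}$. Indeed, let $I\subset[-2r^4,2r^4]^d$ be a cube of side $r/4$. Take a row of $\lceil c_2r/8\rceil$ adjacent cubes of side $4r$, the first of which contains $I$. Each of them contains a point of $\mc S(\sigma)$, and these points form a set $I_0$ with $\operatorname{diam}(I_0\cup I)\leq c_2r^2$. Apply Lemma \ref{lperc} and sum over $I$.

Second, suppose that two configurations agree outside the cells $|z|\leq s$, with $s\leq r^3$. By \eqref{speed}, under the graphical construction they agree outside the cells $|z|\leq s+r^3$ at time $t$, except with probability $(3r^3nR)^de^{-r^3R}\leq e^{-r}$.

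Third, given two laws on configurations and a set of sites, there is a coupling that is maximal both for the laws and for their restrictions to that set. To build it, put the common part of the two laws on the diagonal, and couple the two remainders so that their restrictions are maximally coupled.

Now use the graphical construction up to time $t$. Except with probability $Ce^{-cr}$, the two copies then belong to $\mc D$ and agree outside the cells $|z|\leq r^3$. For such a pair, the laws after a further time $t$ are at distance at most $\epsilon$, by Lemma \ref{lsplice}. Their restrictions to the cells $|z|>2r^3$ are at distance at most $e^{-r}$. Couple them as in the third observation.

At time $2t$, outside an event of probability $Ce^{-cr}$, the copies belong to $\mc D$ and agree outside the cells $|z|\leq2r^3$. Outside the same event, they differ with probability at most $\epsilon$. If they do differ, Lemma \ref{lsplice} bounds their distance $\TV_t$ by $\epsilon$ once more. Hence $\TV_{3t}(\sigma,\sigma')\leq\epsilon^2+Ce^{-cr}$. Since $3t\leq(4r)^2\tau$, this proves \eqref{rec}.
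\end{proof}

\subsection{Proof of Theorem \ref{t1}}

Fix $n\geq n_0$. Lemmas \ref{lrestart} and \ref{lperc} show that $\bb P_\sigma(\zeta=\infty)>0$ for every live $\sigma$.

Any limit point of the time averages of the law of the process started from $\bar\sigma$ is stationary \cite[Proposition I.1.8]{Lig}. By Lemma \ref{lapriori}, it gives positive probability to having an active site in $[-n,n]^d$. Since dead configurations are absorbing, the restriction of a stationary measure to dead configurations is stationary. So is, therefore, its restriction to live configurations. Normalizing the latter, we obtain a stationary measure $\nu_n$ carried by live configurations, and $\bb P_{\nu_n}(\zeta=\infty)=1$.

Given a large $t$, let $r$ be the largest $r_j$ such that $r^5\leq t/\tau$, and define
\[
m:=\lfloor t/\tau\rfloor-r^2,\qquad s:=\lfloor c_2m/4\rfloor,\qquad\mc D_t:=\mc D(r/4,2s).
\]
Then $s$ is of order $r^5$. We claim that for every initial law $\mu$,
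\begin{equation}\label{dense}
\lim_{t\to\infty}\bb P_\mu\big(\zeta=\infty,\ \sigma(m\tau)\notin\mc D_t\big)=0 .
\end{equation}
Fix $j\in\bb N$. By Lemma \ref{lrestart}, on $\{\zeta=\infty\}$ there is a first $m'$ with $|\mc S_{m'}|\geq j$. Condition on the past up to time $m'\tau$, and apply Lemma \ref{lperc} with a set $I_0\subset\mc S_{m'}$ of size $j$. For large $t$, its condition on the diameter holds for all cubes $I\subset[-2s,2s]^d$ of side $r/4$, and the sum of its bounds over these cubes tends to $0$. So the upper limit in \eqref{dense} is at most $e^{-cj}$, and the claim follows.

Let $v:=c_0c_2/10$ and $\Gamma_t:=[-vnt,vnt]^d$. For large $t$, this box is at distance at least $snR/2$ from the cells $|z|>s$. Let $\eta\in\mc D_t$, and apply Lemma \ref{lsplice} with $\eta'=\bar\sigma$. Then compare $\eta''$ with $\bar\sigma$ by means of \eqref{speed}. Since $r^2\tau\leq t-m\tau\leq(r^2+1)\tau$, the restrictions to $\Gamma_t$ of the laws of $\sigma(t-m\tau)$ under $\bb P_\eta$ and $\bb P_{\bar\sigma}$ are at distance at most
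\begin{equation}\label{osc}
(3s)^de^{-r^{1/4}}+|\Gamma_t|e^{-sR/2},
\end{equation}
which tends to $0$.

Now let $\mu$ be any law with $\bb P_\mu(\zeta=\infty)>0$. Conditioning on $\{\zeta=\infty\}$ and conditioning on $\{\zeta>m\tau\}$ differ by $o(1)$ in total variation. By \eqref{dense}, \eqref{osc} and the Markov property at time $m\tau$, the restrictions to $\Gamma_t$ of
\[
\bb P_\mu(\sigma(t)\in\cdot\,|\,\zeta=\infty)\qquad\text{and}\qquad\bb P_{\bar\sigma}(\sigma(t-m\tau)\in\cdot\,)
\]
are at distance $o(1)$. The second law does not depend on $\mu$, and for $\mu=\nu_n$ the first law is $\nu_n$. Taking for $\mu$ a point mass proves b). Taking for $\mu$ another stationary measure carried by live configurations proves uniqueness, and hence translation invariance. With the decomposition above, this proves a).

For c), apply Lemma \ref{lperc} to $\bar\sigma$ with $I_0=I$, and let $m\to\infty$. By b), $\nu_n(\mc S\cap I=\emptyset)\leq2e^{-c|I|}$. So, for $r=r_j$, the complement of $\mc D(r/4,2r^4)$ has $\nu_n$-measure at most $Ce^{-cr}$. By Lemma \ref{lsplice} with $s=2r^3$ and by \eqref{speed}, the oscillation of $P_{r^2\tau}f$ on $\mc D(r/4,2r^4)$ is $\mc O(r^{3d}e^{-r^{1/4}})$. This gives the first bound at the times $r_j^2\tau$, and then at all times, because its left-hand side is nonincreasing. Finally, let $t$ be a small multiple of $|x|/n$. By \eqref{speed} and the independence of the graphical construction in disjoint regions, $P_t(fg_x)-P_tf\,P_tg_x$ is exponentially small in $|x|$, uniformly in the configuration. Integrating against $\nu_n$ and using the first bound, we get the second one. \qed

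\subsection{Proof of Theorem \ref{t3}}\label{storus}

We identify fields on the torus with periodic fields, and put $\|F\|:=\max_x[F]_x\leq e^\theta[F]_0$. Lemmas \ref{llin} and \ref{lnorm} do not use \eqref{H}. The proof of Lemma \ref{lmart} also applies, because a box in \eqref{box} contains at most $5^d$ copies of each site. Let $\delta_1:=c_1/(2C_1C_2)$, $\delta_2:=\delta_1/(4C_1)$ and $\mc G:=\{\sigma;\|\vec\sigma-\vec u_*\|\leq\delta_2\}$.

Suppose that $\sigma(0)\in\mc G$, and that $\|\mc M(s)-\mc M(j)\|\leq\epsilon$ for all integers $j\leq t$ and all $s\in[j,j+1]$. Applying \eqref{parts} and \eqref{decay} to each unit interval, we bound the last term of \eqref{duh} by $C\epsilon$. By \eqref{bil} and Gronwall's inequality,
\[
\|W(s)\|\leq C_1\delta_2e^{-c_1s/2}+C\epsilon
\]
for $s\leq t$, up to and including the first time at which $\|W\|>\delta_1$. If $C\epsilon\leq\delta_2/2$, the right-hand side is smaller than $\delta_1$, so the bound holds on all of $[0,t]$.

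We use this twice, together with Lemma \ref{lmart} and a union bound. For a small fixed $\epsilon$, it shows that $\sigma(t)\in\mc G$ for all $t\in[R,e^{cN}]$, with probability tending to one. For $\epsilon=N^{-2/5}$, it shows that $\|W(t)\|\leq N^{-1/3}$ on $[R,5R]$, outside an event of negligible probability.

The latter statement is \eqref{good}, with $t_j=(j+1)R$ and $U_1=U_2=\bb T_n^d$. The periodizations of $J^n$ and $J^n*K_s$ satisfy the same $\ell^1$ and $\ell^\infty$ bounds as before. So Steps 1--4 of the proof of Proposition \ref{pcoup} apply, and $\TV_{5R}\to0$ uniformly on $\mc G\times\mc G$.

By \eqref{box}, if the constant $c$ in the statement is small, the initial configuration belongs to $\mc G$ with probability tending to one. Let $\mu_n$ be the law at time $5R$ of the process started from a fixed element of $\mc G$. The Markov property at time $t-5R$ gives the convergence in total variation. The last claim holds because $\mu_n(\|\vec\sigma-\vec u_*\|\leq N^{-1/3})\to1$. \qed

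\section{Stationary fluctuations}\label{s5}

In this section we prove Theorem \ref{t2}, and constants may depend on $f$. The event in Lemma \ref{lapriori} depends on finitely many sites. By Theorem \ref{t1},
\begin{equation}\label{conc}
\sup_x\nu_n\big([\vec\sigma-\vec u_*]_x>N^{-1/3}\big)\quad\text{is negligible}.
\end{equation}
Start the process from $\nu_n$, write \eqref{duh} on $[0,R]$, and pair it with $N^{-1/2}f(\cdot/n)$. The left-hand side has the law of $X^n(f)$. The initial term is negligible. By \eqref{bil} and \eqref{conc}, the quadratic term is $\mc O(N^{1/2}N^{-2/3})$ in $L^1$.

The remaining term is the final value of a martingale $(Z_t;t\in[0,R])$. When the site $x$ leaves the state $i$ at time $s$, this martingale jumps by $N^{-1/2}g^i_{R-s}(x)$, where
\[
g^i_s(x):=\sum_y\big\langle f(\tfrac{x+y}n),K_s(y)(e_{i+1}-e_i)\big\rangle .
\]
These jumps are $\mc O(N^{-1/2})$. By the martingale central limit theorem \cite[Chapter VIII]{JS}, it is enough to show that
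\[
\langle Z\rangle_R=\int_0^R\frac1N\sum_{x,i}\kappa_x(\sigma(s))\,\sigma^i_x(s)\,g^i_{R-s}(x)^2\,ds
\]
converges in probability to the stated variance.

We have $\kappa_x\sigma_x^i=a\rho+F_x^i$, where $F^k:=aW^k$ and $F^i:=h_*W^i+\lambda(J^n*W^k)\sigma^i$ for $i<k$. By \eqref{conc}, $\bb E\|F\|_x\leq CN^{-1/3}$ for every $x$. The function $(g_s^i)^2$ is a linear combination, of total weight at most $Ce^{-2c_1s}$, of products of two translates of components of $f(\cdot/n)$. Each product is a sum of boundedly many translates of admissible functions of $x/n$. So replacing $\kappa_x\sigma_x^i$ by $a\rho$ produces an error of order $N^{-1/3}$ in $L^1$.

By Parseval's identity, what is left equals
\[
\frac{a\rho}{(2\pi)^d}\int_0^R\int_{[-\pi n,\pi n]^d}\sum_i\big|\big\langle\hat f_n(\omega),e^{sG_{b_n(\omega)}}(e_{i+1}-e_i)\big\rangle\big|^2d\omega\,ds ,
\]
where $\hat f_n(\omega):=N^{-1}\sum_xf(\frac xn)e^{-i\omega\cdot x/n}$ and $b_n(\omega):=1-\sum_xJ^n_xe^{-i\omega\cdot x/n}$. Summation by parts gives $|\hat f_n(\omega)|\leq C(1+|\omega|)^{-d}$ on this domain. By \eqref{doeb} and dominated convergence, the limit is $(2\pi)^{-d}\int\hat f^*S\hat f\,d\omega$. Here, with $b=1-\hat J(\omega)$,
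\[
S=\int_0^\infty e^{sG_b}\,\gamma\,e^{sG_b^T}ds,\qquad\gamma:=a\rho\sum_{i\in Q_k}(e_{i+1}-e_i)(e_{i+1}-e_i)^T .
\]

For $\omega\neq0$ we have $b>0$. Let $m:=(\frac1{h_*},\dots,\frac1{h_*},\frac1{ab})$ and $S_0:=a\rho(\operatorname{diag}(m)-mm^T/|m|)$. The columns of $S_0$ lie in $E$. Moreover, $G_bm=0$ and the $i$-th column of $G_b\operatorname{diag}(m)$ is $e_{i+1}-e_i$. Hence $G_bS_0+S_0G_b^T=-\gamma$. Integrating the derivative of $e^{sG_b}S_0e^{sG_b^T}$ gives $S=S_0$. Since $a\rho/h_*=a/\lambda$ and $h_*+kab=\lambda-ka\hat J(\omega)$, this is the matrix in the statement. \qed

\appendix

\section{The long-time behavior of \eqref{ode}}\label{a1}

\subsection{Linear stability}

The stability of each Fourier mode was shown in \cite{CL}. We need a bound in physical space that is uniform in $n$.

\begin{proof}[Proof of Lemma \ref{llin}]
Let $b\in[0,2]$. From any state, the chain with matrix $G_b$ is at $k$ at time $1$ with probability at least $c$. By Doeblin's argument,
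\begin{equation}\label{doeb}
|e^{tG_b}Y|\leq Ce^{-ct}|Y|\qquad\text{for }Y\in E,\ b\in[0,2].
\end{equation}
Since $J^n$ is even, its Fourier series $\hat J^n$ takes values in $[-1,1]$. The symbol of $\mc L$ is $G_{1-\hat J^n}$. Let $K'_t(x):=K_t(x)-e^{tG_1}\one(x=0)$. From \eqref{doeb} and the identity
\[
e^{tG_b}-e^{tG_1}=(b-1)\int_0^te^{(t-s)G_b}Ae^{sG_1}ds
\]
we get $|\hat K'_t|\leq Ce^{-ct}|\hat J^n|$. By Parseval's identity, $\sum_x|K_t'(x)|^2\leq Ce^{-ct}/N$. By the Cauchy--Schwarz inequality, for each fixed $r$ the sum of $|K_t(x)|$ over $|x|\leq rn(1+t)$ is at most $C(r)e^{-ct}$.

On the other hand, $\mc L$ is bounded on $\ell^1$ with the weight $e^{|x|/n}$, uniformly in $n$. So $\sum_xe^{|x|/n}|K_t(x)|\leq Ce^{Ct}$. Taking $r$ large, we conclude that $\sum_x|K_t(x)|\leq Ce^{-ct}$. H\"older's inequality between the last two bounds proves the lemma for small $\theta$.
\end{proof}

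\begin{lemma}\label{ltheta}
We have $\Theta\leq ka/(\lambda-(k-1)a)$.
\end{lemma}

\begin{proof}
Place the states on a circle of length $\ell:=\frac1a+\frac k{h_*}$, so that each jump of the chain with matrix $G_1$ has length equal to the inverse of its rate. Run independent copies from $k$ and from $0$ until they meet. Both advance at mean speed one. So the distance by which the second copy leads the first is a martingale, which starts at $1/a$ and stops at $0$ or $\ell$. Its total quadratic variation has mean $\frac1a(\ell-\frac1a)=\frac k{ah_*}$.

While one of the copies is at $k$, the predictable quadratic variation grows at rate $\frac1a+\frac1{h_*}$. The mean time spent in this situation before meeting is therefore at most $k/(h_*+a)$. Letting the copies move together after they meet, we see that this mean time is at least $\Theta/a$.
\end{proof}

\subsection{Lyapunov functions}

Let $\vec u$ be a $\mc P_k$-valued solution of \eqref{ode}. We write
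\[
Y:=\vec u-\vec u_*,\qquad q:=u^k,\qquad w:=q-\rho,\qquad\bar q:=J^n*q,\qquad\bar w:=J^n*w .
\]
Then
\begin{equation}\label{eqY}
\tfrac d{dt}Y=\lambda\bar q\,MY+a(\bar w-w)(e_k-e_0).
\end{equation}
For an integer $\ell\geq d$, let $\phi_x:=\exp\big(-\frac1{\ell n}\sum_i|x_i|\big)$.

\begin{lemma}\label{llyap}
Assume \eqref{H}. There is a Lipschitz function $V$ on $\mc P_k-\vec u_*$, with $V(0)=0$ and $V(Y)\geq c|Y|^2$, such that for all large $\ell$ and almost every $t$,
\[
\frac d{dt}\sum_x\phi_xV(Y_x)\leq-c\sum_x\phi_x\bar q_xV(Y_x)+\frac C{\ell^2}\sum_x\phi_xV(Y_x).
\]
The function $V$ and the constants do not depend on $\ell$ or $n$.
\end{lemma}

\begin{proof}
Suppose first that $\Theta<1$. We use a small-gain argument, as in control theory. Define a norm on $E$ by
\[
V(Y):=\int_0^\infty\Big(a\big|(e^{tG_1}Y)^k\big|+\epsilon\big|e^{tG_1}Y\big|\Big)dt ,
\]
with $\epsilon>0$ so small that $\Theta':=V(e_k-e_0)<1$. The one-sided derivative of $V$ at $Y$ in the direction $G_1Y$ is $-a|Y^k|-\epsilon|Y|$. Since $\rho(\bar w-w)=q\bar w-\bar qw$, equation \eqref{eqY} can be written as
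\[
\rho\,\tfrac d{dt}Y=\bar q\,G_1Y+aq\bar w\,(e_k-e_0).
\]
Therefore $\rho\frac d{dt}V(Y)\leq-\bar q(a|w|+\epsilon|Y|)+a\Theta'q|\bar w|$. Since $J^n$ is even,
\[
\sum_x\phi_xq_x|\bar w_x|\leq\sum_x|w_x|\,(J^n*(\phi q))_x\leq e^{d/\ell}\sum_x\phi_x\bar q_x|w_x| .
\]
The lemma follows as soon as $e^{d/\ell}\Theta'\leq1$.

Now let $k=2$. We extend the quadratic functional used in \cite{CL} for $k=1$. Put $y:=Y^1$, $h:=\lambda\bar q$ and $b:=\bar q-q$. Equation \eqref{eqY} gives $\dot w=hy+ab$ and $\dot y=-h(w+2y)$. Hence
\[
\tfrac d{dt}(w^2+y^2)=-4hy^2-ab^2+a(\bar w^2-w^2).
\]
To obtain dissipation in $w$, we add a cross term, as is usual in hypocoercive estimates. We have
\[
\begin{split}
\tfrac d{dt}\big(y(q^2-\rho^2)\big)&=-h(q+\rho)(w^2+2wy)+2qhy^2+2a\bar qyb-2ayb^2\\
&\leq-\tfrac\rho2hw^2+7hy^2+3ab^2 .
\end{split}
\]
Here we used $w^2+2wy\geq\frac12w^2-2y^2$, $2a\bar qyb\leq hy^2+ab^2$ and $|y|\leq1$. The function $V:=w^2+y^2+\frac13y(q^2-\rho^2)$ lies between $\frac23(w^2+y^2)$ and $\frac43(w^2+y^2)$. Since $\bar w^2\leq J^n*(w^2)$, it satisfies
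\[
\tfrac d{dt}V\leq-c\bar qV+a\big(J^n*(w^2)-w^2\big).
\]
It remains to check that $J^n*\phi\leq(1+d^2\ell^{-2})\phi$. For $|z|\leq n$, write $\phi_{x\pm z}=e^{-\alpha_\pm}\phi_x$. Then $|\alpha_\pm|\leq d/\ell$, and $\alpha_++\alpha_-\geq0$ by convexity. So $e^{-\alpha_+}+e^{-\alpha_-}\leq2+2d^2\ell^{-2}$, and the claim follows because $J^n$ is even.
\end{proof}

\subsection{Spreading}

The dissipation in Lemma \ref{llyap} vanishes inside regions without activity. The following isoperimetric inequality shows that their boundaries dissipate enough.

\begin{lemma}\label{liso}
There exist $\epsilon_0,C>0$, independent of $\ell$ and $n$, such that every $f:\bb Z^d\to[0,1]$ with $\sum_x\phi_xf_x\leq\epsilon_0(\ell n)^d$ satisfies
\[
\sum_x\phi_xf_x\leq C\ell\,\mc I,\qquad\text{where }\mc I:=\sum_x\phi_xf_x\,(J^n*(1-f))_x .
\]
\end{lemma}

\begin{proof}
Let $\Pi(z):=\sum_x\phi_xf_x(1-f_{x+z})$, so that $\mc I=\sum_zJ^n_z\Pi(z)$. For numbers in $[0,1]$ we have $f(1-f'')\leq f(1-f')+f'(1-f'')$. Hence
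\begin{equation}\label{sub}
\Pi(z+z')\leq\Pi(z)+e^{d|z|/(\ell n)}\Pi(z').
\end{equation}
Fix $\alpha\in(0,1)$ such that $J>0$ on $[-2\alpha,2\alpha]^d$. For $|z|\leq\alpha n$, averaging the bound $\Pi(z)\leq\Pi(z')+e\,\Pi(z-z')$ over $|z'|\leq\alpha n$ gives $\Pi(z)\leq C\mc I$. Fix an integer $m$ with $2de^{-m}\leq\frac14$, and let $L:=m\ell n$. Applying \eqref{sub} at most $C\ell$ times, we get $\Pi(z)\leq C\ell\,\mc I$ for all $|z|\leq2L$.

Let $z:=(L,0,\dots,0)$. On the half-space $x_1\geq L$ we have $\phi_x=e^{-m}\phi_{x-z}$ and $f_x\leq f_x(1-f_{x-z})+f_{x-z}$. The sum of $\phi f$ over this half-space is thus at most $\Pi(-z)+e^{-m}\sum\phi f$. The other $2d-1$ half-spaces are treated in the same way. With $\Gamma:=[-L,L]^d$, we obtain
\[
\sum_{x\notin\Gamma}\phi_xf_x\leq C\ell\,\mc I+\tfrac14\sum_x\phi_xf_x .
\]
On $\Gamma$ we have $\phi\geq e^{-dm}$. So, if $\epsilon_0$ is small, the average of $f$ over $\Gamma$ is at most $\frac12$, and
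\[
\tfrac12\sum_{x\in\Gamma}\phi_xf_x\leq\frac1{|\Gamma|}\sum_{x,x'\in\Gamma}\phi_xf_x(1-f_{x'})\leq\frac1{|\Gamma|}\sum_{|z|\leq2L}\Pi(z)\leq C\ell\,\mc I .
\]
The last two estimates prove the lemma.
\end{proof}

\begin{proof}[Proof of Proposition \ref{pspread}]
We may take $x=0$. Let $\mc V(t):=\sum_x\phi_xV(Y_x(t))$. Choose $v_0>0$ such that $V\leq v_0$ implies $q\geq\rho/2$, and put $f:=\min\{1,V/v_0\}$. Then $q\geq\frac\rho2(1-f)$ and $cV\leq f\leq CV$. By Lemmas \ref{llyap} and \ref{liso}, there is $\epsilon_1>0$ such that
\[
\tfrac d{dt}\mc V\leq\Big(-\frac c\ell+\frac C{\ell^2}\Big)\mc V\qquad\text{whenever }\mc V\leq\epsilon_1(\ell n)^d .
\]
Fix $\ell$ so large that the factor in parentheses is negative. Once $\mc V$ is below $\epsilon_1(\ell n)^d$, it decays exponentially.

We now show that this level is reached. By \eqref{lip}, $[Y(t)]_0\leq\delta_0e^{Ct}$, so $|\bar w_x(t)|\leq C\delta_0e^{Ct+\theta|x|/n}$. Since $\frac d{dt}Y_x=G_1Y_x+\lambda\bar w_xM\vec u_x$, estimate \eqref{doeb} gives
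\[
|Y_x(t)|\leq Ce^{-ct}+C\delta_0e^{Ct+\theta|x|/n}.
\]
First choose $r$ such that the sites with $|x|>rn$ always contribute at most $\frac14\epsilon_1(\ell n)^d$ to $\mc V$. Then choose $t_0$ large, and finally $\delta_0$ small, so that $\mc V(t_0)\leq\frac12\epsilon_1(\ell n)^d$. None of these choices depends on $n$.

It follows that $\mc V(t)\leq CNe^{-ct}$ for all $t$. By the Cauchy--Schwarz inequality, $\|Y(t)\|_y\leq Ce^{C|y|/n-ct}$. We also have $\|Y(t)\|_y\leq C$. A weighted geometric mean of the two bounds gives $\|Y(t)\|_y\leq Ce^{\theta|y|/n-ct}$, with a smaller $c$, as required.
\end{proof}

\section{Percolation bounds}\label{a2}

We use two known results. The first is \cite[Theorem 0.0]{LSS}.

\begin{proposition}\label{plss}
For every $\ell\in\bb N$ and $p<1$ there exists $p'<1$ with the following property. Every $\ell$-dependent $\{0,1\}$-valued random field on $\bb Z^d$, whose variables all have mean at least $p'$, stochastically dominates the Bernoulli product measure of parameter $p$.
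\end{proposition}

Declare the points of $\bb Z^d\times\{0,1,\dots\}$ open independently with probability $p$. For $I\subset\bb Z^d$, put $\xi_0^I:=I$. Let $\xi_{m+1}^I$ be the set of $z$ such that $(z,m+1)$ is open and $|z-z'|\leq1$ for some $z'\in\xi_m^I$. We say that $\xi^I$ \emph{survives} if it is never empty.

\begin{proposition}\label{pop}
There exist $p<1$ and $c,c_2,C>0$ such that, for every finite $I$ and every $m\geq1$,
\begin{itemize}
\item[i)] $\bb P(\xi^I\text{ does not survive})\leq e^{-c|I|}$,
\item[ii)] $\bb P(\xi_m^{\bb Z^d}\cap I=\emptyset)\leq e^{-c|I|}$,
\item[iii)] $\bb P\big(\xi^{\{0\}}\text{ survives, and }\xi_m^{\{0\}},\xi_m^{\bb Z^d}\text{ differ in }[-c_2m,c_2m]^d\big)\leq Ce^{-cm}$.
\end{itemize}
\end{proposition}

Parts i) and iii) are contained in Theorems 4.3 and 4.9 of the arXiv version of \cite{HS}. The limit shape appearing there is convex, has nonempty interior and, in our case, is symmetric, so it contains a neighborhood of the origin. Part ii) follows from i) by reversing time and starting from the open points of $I\times\{m\}$.

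\end{document}
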